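# Deterministic Policy Gradient for Extended Mean Field Control with Discontinuous Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a model-free policy gradient theorem for continuous-time extended mean field control with deterministic policies that may jump. The theorem of Cheng, Guo, Pham and Zhang covers Lipschitz policies. It therefore excludes threshold rules, bang-bang rules, and every nonconstant policy with finitely many actions. We treat policies that switch between branches across finitely many surfaces. The surfaces may intersect, and may depend on time, the state law and the parameter. The noise may be degenerate and controlled, provided that it is transversal to the surfaces.

We first derive a sensitivity formula for the switching dynamics. We then show that the martingale conditions identify the value, the advantage rate and the full first-order variation of the objective. The policy gradient acquires a new term: the jump of the advantage rate, including its mean field part, integrated against an observable local time. When the volatility depends only on time and state, we construct the critics from conditions on the coefficients and prove that the objective is differentiable. Examples show that the new term is needed and that transversality cannot be dropped.

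## 1 Introduction

**Extended MFC.** In extended mean field control (MFC) [1], a planner steers a population whose members interact through both their states and their actions. A representative member evolves according to
$$
dX_s=b(s,X_s,\alpha_s,\Gamma_s)\,ds+\sigma(s,X_s,\alpha_s,\Gamma_s)\,dW_s,\qquad \Gamma_s=\mathbb P_{(X_s,\alpha_s)}. \tag{1.1}
$$
In reinforcement learning (RL), the planner must improve a feedback policy from observed trajectories, without knowing the coefficients.

**Continuous-time RL with deterministic policies.** Cheng, Guo, Pham and Zhang [9, Theorem 3.2] proved a deterministic policy gradient (DPG) theorem for (1.1). They assume a Lipschitz policy $\varphi_\theta$ with a value function of class $C^{1,2}$. If a local value function and a local advantage rate satisfy martingale conditions, then $\nabla J(\theta)$ is an integral of the derivatives of the advantage rate in the action and in its law.

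Continuity of the policy is a substantial restriction. When the action set is finite, every continuous policy is constant. When the Hamiltonian is affine in a bounded action, its maximizer jumps. Moreover, the formula of [9] does not carry over to such policies. For a threshold rule, $\partial_\theta\varphi_\theta$ vanishes almost everywhere, so the formula returns zero.

**Discontinuous policies in discrete time.** Nakhleh and Hou [21] derived the gradient of a threshold policy in a Markov decision process. It is the jump of the $Q$-function times the state density at the threshold. Lee, Yu and Yang [17] obtained a related surface integral for reparameterization gradients. For hybrid actions, [2] randomizes the discrete component. Our surface term has the same origin as those of [17, 21]. Here, however, the state need not have a density, a switch changes the law seen by every agent, and the volatility may itself jump.

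**Our work for switching policies.** We consider policies whose active branch is selected by the signs of scores $f^1_\theta,\dots,f^N_\theta$. In its simplest form, our formula is
$$
\nabla J(\theta)=\mathbb E\int_0^Te^{-\beta s}\,\partial_\theta\varphi_\theta^\top\partial_aH\,ds+\sum_{j=1}^N\mathbb E\int_0^Te^{-\beta s}\,[H]^j_s\,\partial_\theta f^j_\theta\,d\Lambda^j_s. \tag{1.2}
$$
Here $H$ is the linear derivative of the integrated advantage rate in the state–action law, and $[H]^j$ is its change when the $j$th switch is flipped. The clock $\Lambda^j$ is the occupation density at zero of the $j$th score along the trajectory. The first term is the formula of [9], and the second is new.

Theorem 3.1 derives this formula from the martingale conditions of [9], through a sensitivity formula (Theorem 2.2). It also allows the volatility to jump. Each surface then carries two clocks, and the clock on one side must be paired with the critic on the other side. No derivative of the value function is assumed, since for switching policies it need not be $C^{1,2}$.

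Theorem 3.2 proves that the required critics exist when $\sigma=\sigma(t,x)$ and the data satisfy explicit regularity and boundedness conditions. In this case (1.2) holds with no hypothesis on the value function or the critics. This covers the liquidation model of [9] under price-triggered trading. For controlled volatility, Theorem 3.1 is a verification theorem, as is the theorem of [9]. We exhibit its critics in an example, but do not prove that they exist in general.

**Earlier work in continuous time.** The DPG formula of [25] has a continuous-time counterpart in [10]; see also [13]. The martingale approach to advantage rates is due to Jia and Zhou [14]. Recent work treats deterministic policies for Hawkes dynamics [6] and bounded domains [7], and policy gradients for singular control [22]. For MFC, the works [5, 12, 23] use randomized policies. We know of no earlier formula of the type (1.2) for MFC.

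Several of our tools come from the theory of equations with discontinuous drift. For a single surface, our transversality condition is a form of the non-parallelity condition of Leobacher and Szölgyenyi [20]. One-dimensional McKean–Vlasov equations with a fixed discontinuity point are studied in [19]. Averaging local times over the segment between two solutions is an idea of Le Gall [16]. Derivatives of flows with additive noise are expressed through local times or additive functionals in [3, 4]. Our representation of the measure derivative by tagged particles follows Buckdahn, Li, Peng and Rainer [8].

**Notation.** We equip $\mathcal P_2$ with the 2-Wasserstein distance, and write $\langle\mu,h\rangle=\int h\,d\mu$ and $M_2(\mu)=\langle\mu,|\cdot|^2\rangle^{1/2}$. A function of $(t,z,\mu)$ has growth of order $p$ if it is bounded by $C(1+|z|+M_2(\mu))^p$. A function $\delta\ell(\mu)(z)$ is a *linear derivative* of $\ell$ if
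$$
\ell(\mu')-\ell(\mu)=\int_0^1\big\langle\mu'-\mu,\ \delta\ell((1-\lambda)\mu+\lambda\mu')\big\rangle\,d\lambda .
$$
The L-derivative is denoted by $\partial_\mu$. For a process $Y$ we put $Y^*_s=\sup_{u\le s}|Y_u|$. The space $\mathcal S^p$ consists of the continuous adapted processes with $\|Y_T^*\|_p<\infty$. A tilde denotes an independent copy, and $\tilde{\mathbb E}$ is the expectation over that copy.

## 2 Model-free sensitivity formula of switching McKean–Vlasov dynamics

Let the state space be $\mathbb R^n$. The action set $\mathbb A\subset\mathbb R^d$ is Borel and may be finite. Let $N\ge0$, and call $\iota\in\{0,1\}^N$ a *mode*. A *switching policy* consists of $\mathbb A$-valued *branches* $\varphi^\iota_\theta(t,x,\mu)$ and real *scores*
$$
f^j_\theta(t,x,\mu)=F^j_\theta\big(t,x,\langle\mu,\Psi_\theta\rangle\big),\qquad j=1,\dots,N, \tag{2.1}
$$
where $\Psi_\theta$ is a finite-dimensional feature map. The active mode and the action are
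$$
\iota_\theta(t,x,\mu)=\big(1\{f^j_\theta(t,x,\mu)>0\}\big)_{j\le N},\qquad \varphi_\theta(t,x,\mu)=\varphi_\theta^{\iota_\theta(t,x,\mu)}(t,x,\mu). \tag{2.2}
$$
Threshold rules, decision trees and argmax rules have this form. The case $N=0$ gives continuous policies. The closed-loop equation is
$$
\text{(1.1) with}\quad \alpha_s=\varphi_\theta(s,X_s,\mu_s),\qquad \mu_s=\mathbb P_{X_s}. \tag{2.3}
$$

Fix $\theta$ and an open ball $\mathcal O$ containing it.

**Assumption 2.1.** The following hold, with constants uniform in $\theta'\in\mathcal O$. Continuity is joint in all arguments, including $\theta'$.

1. The functions $b$, $\sigma$, $\varphi^\iota_{\theta'}$ and $\partial_\theta\varphi^\iota_{\theta'}$ are continuous and have linear growth.
2. $F^j_{\theta'}$ and $\Psi_{\theta'}$ are $C^2$. These functions, their derivatives up to order two, and $\partial_\theta f^j_{\theta'}$ are continuous and have polynomial growth. The Hessian $\partial^2_x\Psi_{\theta'}$ is bounded.
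3. (Transversality.) There is $\kappa>0$ with the following property. Let $I$ consist of one or two indices, and suppose $|F^j_{\theta'}(t,x,y)|\le\kappa$ for $j\in I$. Then, for all $a\in\mathbb A$, all $\Gamma$ carried by $\mathbb R^n\times\mathbb A$ and all $c\in\mathbb R^I$,
$$
\Big|\sum_{j\in I}c_j\,\sigma(t,x,a,\Gamma)^\top\partial_xF^j_{\theta'}(t,x,y)\Big|\ge\kappa|c| .
$$
4. From every $(t,\mu)\in[0,T]\times\mathcal P_2(\mathbb R^n)$, equation (2.3) with parameter $\theta'$ has a square-integrable weak solution, unique in law.

Condition (3) constrains the noise only near the switching surfaces, and only in their normal directions. Condition (4) is proved in the setting of Theorem 3.2.

Fix $\beta\ge0$ and an initial law $\mu_0\in\mathcal P_2(\mathbb R^n)$. If $N\ge1$, we assume that $\mu_0$ has moments of all orders. Let $\mu^{\theta'}_s$ be the state law under $\theta'$, started from $(0,\mu_0)$. For the parameter $\theta$ we write $X_s,\mu_s,\alpha_s,\iota_s,\Gamma_s$, and set
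$$
Z^j_s=f^j_\theta(s,X_s,\mu_s),\qquad v^j_s=(\partial_\theta f^j_\theta)(s,X_s,\mu_s).
$$
Let $\iota^{j,+}_s$ and $\iota^{j,-}_s$ be $\iota_s$ with its $j$th entry set to $1$ and $0$, respectively. Put
$$
\alpha^{j,\pm}_s=\varphi_\theta^{\iota^{j,\pm}_s}(s,X_s,\mu_s),\qquad \gamma^{j,\pm}_s=\sigma(s,X_s,\alpha^{j,\pm}_s,\Gamma_s)^\top\partial_xf^j_\theta(s,X_s,\mu_s).
$$

The first result defines the clocks directly from the observed scores.

**Proposition 2.1.** *Suppose Assumption 2.1 holds. The limits*
$$
\Lambda^{j,\pm}_s=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^s1\{0<\pm Z^j_u\le\varepsilon\}\,du \tag{2.4}
$$
*exist in probability, uniformly in $s$. They satisfy $d\Lambda^{j,\pm}=|\gamma^{j,\pm}|^{-2}dL(Z^j)$, where $L(Z^j)$ is the semimartingale local time at zero. These measures are carried by the times at which $Z^j$ is the only vanishing score.*

Let $\mathsf Z=\mathbb R^n\times\mathbb R^d\times\{0,1\}^N$. We call a continuous function $Q:[0,T]\times\mathcal P_2(\mathsf Z)\to\mathbb R$ *regular with derivative $H$* if the following hold. The function $H(t,x,a,\iota,\Pi)$ is continuous with quadratic growth, $\partial_aH$ is continuous with linear growth, and
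$$
Q(t,\Pi')-Q(t,\Pi)=\int_0^1\big\langle\Pi'-\Pi,\ H(t,\cdot,(1-\lambda)\Pi+\lambda\Pi')\big\rangle\,d\lambda \tag{2.5}
$$
whenever $\Pi$ and $\Pi'$ have the same $(x,\iota)$-marginal.

Define
$$
\Pi^{\theta'}[t,\mu]=\big(\mathrm{id},\varphi_{\theta'}(t,\cdot,\mu),\iota_\theta(t,\cdot,\mu)\big)_\sharp\mu,\qquad \Pi_s=\Pi^\theta[s,\mu_s].
$$
The action is that of $\theta'$, while the recorded mode is that of $\theta$. The bulk term and the one-sided jumps of $H$ are
$$
\mathcal B=\mathbb E\int_0^Te^{-\beta s}(\partial_\theta\varphi^{\iota_s}_\theta)(s,X_s,\mu_s)^\top\,\partial_aH(s,X_s,\alpha_s,\iota_s,\Pi_s)\,ds,
$$
$$
[H]^{j,\pm}_s=H(s,X_s,\alpha^{j,+}_s,\iota^{j,\pm}_s,\Pi_s)-H(s,X_s,\alpha^{j,-}_s,\iota^{j,\pm}_s,\Pi_s).
$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds, and let $Q$ be regular with derivative $H$. Set*
$$
\mathcal I(\theta')=\int_0^Te^{-\beta s}\Big(Q\big(s,\Pi^{\theta'}[s,\mu_s^{\theta'}]\big)-Q\big(s,\Pi^{\theta}[s,\mu_s^{\theta'}]\big)\Big)ds .
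$$
*Then $\mathcal I(\theta+\eta)=\mathcal D(\eta)+o(|\eta|)$ as $\eta\to0$, where*
$$
\mathcal D(\eta)=\mathcal B\cdot\eta+\sum_{j=1}^N\mathbb E\int_0^Te^{-\beta s}\Big((v^j_s\cdot\eta)^+[H]^{j,-}_s\,d\Lambda^{j,+}_s-(v^j_s\cdot\eta)^-[H]^{j,+}_s\,d\Lambda^{j,-}_s\Big). \tag{2.6}
$$

The pairing of opposite sides has a simple meaning. When $v^j\cdot\eta>0$, the region $\{f^j>0\}$ gains a thin strip. The perturbed system uses $\alpha^{j,+}$ in this strip, so the time spent there is measured by $\Lambda^{j,+}$. For the unperturbed policy the strip lies on the negative side, which selects $[H]^{j,-}$.

## 3 Deterministic Policy Gradient for Extended MFC with Switching Policies

### 3.1 Problem formulation

Let $r$ and $g$ be continuous with quadratic growth. For the solution $X'$ of (2.3) with parameter $\theta'$, started from $(t,\mu)$, define
$$
V^{\theta'}(t,\mu)=\mathbb E\Big[\int_t^Te^{-\beta(s-t)}r(s,X'_s,\alpha'_s,\Gamma'_s)\,ds+e^{-\beta(T-t)}g(X'_T,\mu'_T)\Big].
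$$
The objective is $J(\theta')=V^{\theta'}(0,\mu_0)$. The *advantage rate* of $\theta'$ relative to $\theta$ is
$$
A^\theta(t,\mu,\theta')=\lim_{h\downarrow0}\frac1h\Big(e^{-\beta h}V^\theta(t+h,\mu'_{t+h})-V^\theta(t,\mu)+\mathbb E\int_t^{t+h}e^{-\beta(s-t)}r(s,X'_s,\alpha'_s,\Gamma'_s)\,ds\Big),
$$
when the limit exists. In the smooth setting of [9], Itô's formula identifies it with the advantage rate defined there.

### 3.2 Deterministic policy gradient formula

We allow the critic to use the mode of the current policy as an extra input.

**Assumption 3.1.** The function $\hat V_D(t,x,\mu)$ is Borel with quadratic growth, and
$$
\hat q_D(t,x,a,\Gamma)=\bar q\big(t,x,a,\iota_\theta(t,x,\mu),\Gamma^\circ\big)-c(t,x,\mu). \tag{3.1}
$$
Here $\mu$ is the state marginal of $\Gamma$, and $\Gamma^\circ$ is the image of $\Gamma$ under $(x,a)\mapsto(x,a,\iota_\theta(t,x,\mu))$. The function $\bar q$ is continuous, $c$ is Borel, and both have quadratic growth. The function $Q(t,\Pi)=\langle\Pi,\bar q(t,\cdot,\Pi)\rangle$ is regular with derivative $H$.

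When $\bar q$ has a linear derivative in $\Pi$ with the corresponding continuity and growth, one can take
$$
H(t,\zeta,\Pi)=\bar q(t,\zeta,\Pi)+\int\delta\bar q(t,\tilde\zeta,\Pi)(\zeta)\,\Pi(d\tilde\zeta),\qquad\zeta=(x,a,\iota). \tag{3.2}
$$
The integrated critics are $\hat V(t,\mu)=\langle\mu,\hat V_D(t,\cdot,\mu)\rangle$ and $\hat q(t,\mu,\theta')=\langle\Gamma,\hat q_D(t,\cdot,\Gamma)\rangle$, where $\Gamma=(\mathrm{id},\varphi_{\theta'}(t,\cdot,\mu))_\sharp\mu$.

The following is our main result.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 3.1 hold, together with the following conditions.*

*(i) $\hat V_D(T,x,\mu)=g(x,\mu)$ and $\hat q(t,\mu,\theta)=0$ for all $(t,x,\mu)$.*

*(ii) For all $(t,\mu)$ and $\theta'\in\mathcal O$, along the solution $X'$ with parameter $\theta'$ started from $(t,\mu)$, the process*
$$
e^{-\beta s}\hat V_D(s,X'_s,\mu'_s)+\int_t^se^{-\beta u}(r-\hat q_D)(u,X'_u,\alpha'_u,\Gamma'_u)\,du,\qquad s\in[t,T], \tag{3.3}
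$$
*is a martingale.*

*Then the following conclusions hold.*

*(a) $\hat V=V^\theta$. Moreover, $\hat q(t,\mu,\theta')=A^\theta(t,\mu,\theta')$ whenever $t<T$ and $\mu$ does not charge the zero sets of the scores $f^j_\theta(t,\cdot,\mu)$ and $f^j_{\theta'}(t,\cdot,\mu)$.*

*(b) $J(\theta+\eta)=J(\theta)+\mathcal D(\eta)+o(|\eta|)$, with $\mathcal D$ given by (2.6).*

*(c) If $J$ is differentiable at $\theta$, then*
$$
\nabla J(\theta)=\mathcal B+\frac12\sum_{j=1}^N\mathbb E\int_0^Te^{-\beta s}\,v^j_s\Big([H]^{j,-}_s\,d\Lambda^{j,+}_s+[H]^{j,+}_s\,d\Lambda^{j,-}_s\Big). \tag{3.4}
$$
*Differentiability holds at Lebesgue-almost every $\theta$ at which the hypotheses hold. It holds at a given $\theta$ if $[H]^{j,-}d\Lambda^{j,+}=[H]^{j,+}d\Lambda^{j,-}$ for all $j$.*

*(d) If $\sigma$ does not depend on $a$ and $H$ does not depend on $\iota$, then $\Lambda^{j,\pm}=\Lambda^j$ and $[H]^{j,\pm}=[H]^j$ do not depend on the side. In this case $J$ is differentiable at $\theta$, and*
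$$
\nabla J(\theta)=\mathcal B+\sum_{j=1}^N\mathbb E\int_0^Te^{-\beta s}\,[H]^j_s\,v^j_s\,d\Lambda^j_s. \tag{3.5}
$$

For $N=0$ the sums are empty, and $\nabla J(\theta)=\mathcal B$. Differentiating (3.2) in $a$ gives the action derivative and the L-derivative in the control law that appear in [9, Theorem 3.2]. The chain rule assumed there is replaced here by explicit growth conditions.

For $N\ge1$, a small change of $\theta$ also makes a small fraction of the agents change their action by a finite amount. This is why the new term involves the linear derivative itself, rather than its gradient.

### 3.3 Existence of $\hat V_D$ and $\hat q_D$ in Theorem 3.1

In [9, Section 3.3], the critics are constructed under the hypothesis that the decoupled value function is smooth. We construct them from conditions on the data.

**Assumption 3.2.**

1. $\sigma=\sigma(t,x)$ is bounded, and $\partial_x\sigma$ is bounded and continuous. The drift satisfies $|b(t,x,a,\Gamma)|\le C\big(1+|a|+\int|\tilde a|\,\Gamma(d\tilde x,d\tilde a)\big)$.
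2. Each $\ell\in\{b,r,g\}$ is differentiable in $z$, where $z=(x,a)$ for $b,r$ and $z=x$ for $g$. It has a linear derivative $\delta\ell(\cdots)(\tilde z)$ in its measure argument, normalized to vanish at $\tilde z=0$. The functions $\partial_z\ell$ and $\partial_{\tilde z}\delta\ell$ are continuous. They are bounded for $\ell=b$, and have linear growth for $\ell=r,g$.
3. For each $\theta'\in\mathcal O$, $\varphi^\iota_{\theta'}(t,x,\mu)=\Phi^\iota_{\theta'}(t,x,\langle\mu,\Psi_{\theta'}\rangle)$. The function $\Phi^\iota_{\theta'}(t,x,y)$ and its first derivatives in $(x,y)$ are bounded and continuous. So are the derivatives of $F^j_{\theta'}$ of orders one and two, and those of $\Psi_{\theta'}$ of orders one to three.

Given $(t,\mu)$, freeze in (2.3) the laws $(\mu_s,\Gamma_s)$ of the solution with parameter $\theta$ started from $(t,\mu)$. Let $V_D(t,x,\mu)$ be the expected discounted reward of a particle that solves this frozen equation from $x$ at time $t$.

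**Theorem 3.2.** *Suppose Assumptions 2.1(1)–(3) and 3.2 hold.*

*(a) Assumption 2.1(4) holds, and the solutions are strong.*

*(b) $V_D$ is continuous. The derivatives $\partial_xV_D(t,x,\mu)$ and $\partial_\mu V_D(t,x,\mu)(\tilde x)$ exist, are jointly continuous, and have linear growth.*

*(c) Set $\hat V_D=V_D$ and $\hat q_D=\bar q-c$, where*
$$
\begin{aligned}
\bar q(t,x,a,\Gamma)={}&r(t,x,a,\Gamma)+b(t,x,a,\Gamma)\cdot\partial_xV_D(t,x,\mu)\\
&+\int b(t,\tilde x,\tilde a,\Gamma)\cdot\partial_\mu V_D(t,x,\mu)(\tilde x)\,\Gamma(d\tilde x,d\tilde a),\\
c(t,x,\mu)={}&\bar q\big(t,x,\varphi_\theta(t,x,\mu),(\mathrm{id},\varphi_\theta(t,\cdot,\mu))_\sharp\mu\big).
\end{aligned} \tag{3.6}
$$
*These critics satisfy Assumption 3.1 and conditions (i) and (ii). In fact, (3.3) is a martingale under every bounded, progressively measurable, $\mathbb A$-valued control $\alpha'$.*

*(d) $J$ is differentiable at $\theta$, and (3.5) holds. With $p=\partial_\mu V^\theta(t,\mu)$ and $z=(x,a)$, one may take*
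$$
H(t,z,\Gamma)=r(t,z,\Gamma)+b(t,z,\Gamma)\cdot p(x)+\int\Big(\delta r(t,\tilde z,\Gamma)(z)+\delta b(t,\tilde z,\Gamma)(z)\cdot p(\tilde x)\Big)\Gamma(d\tilde z). \tag{3.7}
$$

## 4 Model-free Actor Update

The critics obey the same martingale conditions as in [9], so the temporal-difference losses of that paper apply to them. The actor update needs one more term, which can be computed from the observations near the switching surfaces.

**Corollary 4.1.** *Under Assumptions 2.1 and 3.1, the vector*
$$
\mathcal B+\frac1{2\varepsilon}\sum_{j=1}^N\mathbb E\int_0^Te^{-\beta s}v^j_s\Big(1\{0<Z^j_s\le\varepsilon\}[H]^{j,-}_s+1\{-\varepsilon\le Z^j_s<0\}[H]^{j,+}_s\Big)ds \tag{4.1}
$$
*converges to the right-hand side of (3.4) as $\varepsilon\downarrow0$.*

Expression (4.1) uses only the policy, the critic and the trajectories. It contains no model coefficient and no state density.

In a particle implementation, $H$ need not be formed. For an empirical measure of $M$ agents, change the action of one agent from $\alpha^{j,-}$ to $\alpha^{j,+}$ in the input of the critic. By (2.5), $M$ times the resulting change of $Q$ is the jump of $H$, averaged over the segment between the two empirical measures. We make no claim about the convergence of the resulting training procedure.

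## 5 Examples

Throughout this section, $\beta=0$ and $\bar a$ denotes the mean action.

### 5.1 The mean field part of the jump can reverse the sign

Let $X=W$ be scalar, with $\mathbb A=\{0,1\}$, $\varphi_\theta=1\{x+\theta>0\}$, $r=a(\frac34-\bar a)$ and $g=0$. Theorem 3.2 gives $\bar q=r$ and $H=a(\frac34-2\bar a)$. At $\theta=0$ we have $[H]_s=-\frac14$ for $s>0$, and $\mathbb E\Lambda_T=\mathbb E|W_T|$. Hence
$$
J'(0)=-\tfrac14\sqrt{2T/\pi}.
$$
This agrees with direct differentiation of $J(\theta)=\int_0^Tm_s(\frac34-m_s)\,ds$, where $m_s=\mathbb P(W_s>-\theta)$. The bulk term is zero. The jump of $\bar q$ alone is $+\frac14$, which has the wrong sign.

### 5.2 Liquidation with a price trigger

In the liquidation model of [9, Section 5.2], the inventory $X^1$ and the price $X^2$ satisfy
$$
dX^1_s=\alpha_s\,ds,\qquad dX^2_s=\lambda_0\,\mathbb E[\alpha_s]\,ds+\sigma_0\,dW_s,\qquad\sigma_0>0.
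$$
The rewards are $r=-(x_1^2+ax_2+c_1a^2)$ and $g=x_1(x_2-c_2x_1)$. Let each agent sell at a fixed rate $u$ when
$$
f_\theta=x_2-\theta_1-\theta_2t-\theta_3x_1-\theta_4\langle\mu,x_1\rangle
$$
is positive, and wait otherwise. The drift jumps in a direction that carries no noise, and the surface moves with the population. Nevertheless $\sigma^\top\partial_xf_\theta=\sigma_0$, so Theorem 3.2 applies at every $\theta\in\mathbb R^4$. With $(P^1_s,P^2_s)=\partial_\mu V^\theta(s,\mu_s)(X_s)$, it gives
$$
\nabla J(\theta)=-u\,\mathbb E\int_0^T\big(1,\,s,\,X^1_s,\,\mathbb EX^1_s\big)^\top\big(X^2_s-c_1u-P^1_s-\lambda_0\mathbb EP^2_s\big)\,d\Lambda_s .
$$

### 5.3 A jump in the volatility

Let $dX_s=\alpha_s\,dW_s$ and $X_0=0$, with $\mathbb A=\{1,2\}$, $\varphi_\theta=1+1\{x+\theta>0\}$ and $r=0$. Take $g(x)=x^2/4$ for $x>0$ and $g(x)=x^2$ for $x\le0$. The solution is a time-changed Brownian motion and is unique in law. At $\theta=0$, Itô's formula shows that
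$$
\hat V_D=g(x)+T-t,\qquad \bar q=H=\frac{a^2}{(1+\iota)^2},\qquad c=1
$$
satisfy the hypotheses of Theorem 3.1. Here $[H]^-=3$, $[H]^+=\frac34$, $\Lambda^+=\frac14L(X)$ and $\Lambda^-=L(X)$. The balance condition in part (c) holds, and $J'(0)=\frac34\mathbb E|X_T|$. Pairing each clock with the critic on its own side would give $\frac{51}{32}\mathbb E|X_T|$ instead.

### 5.4 Transversality cannot be dropped

Let $b=0$, $X_0=0$, $r=a$ and $g=0$, with $\sigma$ constant. Since the dynamics are uncontrolled, $\hat V_D=V_D$, $\bar q=a$ and $c=\varphi_\theta$ satisfy (i) and (ii).

If $\sigma=0$ and $\varphi_\theta=1\{x+\theta>0\}$, then $J(\theta)=T\,1\{\theta>0\}$ is discontinuous.

If $\sigma=1$ and $\varphi_\theta=1\{x+\theta_1>0\}\,1\{x+\theta_2>0\}$, then each score is transversal but the pair is not. In this case
$$
J(\theta)=\int_0^T\mathbb P\big(W_s+\min(\theta_1,\theta_2)>0\big)\,ds,
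$$
which is not differentiable at $0$. So Theorem 3.1(d) also fails without the two-index part of Assumption 2.1(3).

## 6 Proofs

### 6.1 Proofs of Technical Results

An *Itô process* is a process $Z=Z_t+\int_t^\cdot\mathsf b\,ds+\int_t^\cdot\gamma\cdot dW$ whose coefficients are almost surely bounded in time. We call it *transversal* if $|\gamma_s|\ge\kappa$ whenever $|Z_s|\le\kappa$.

Consider a square-integrable solution $X'$ of (1.1) under an $\mathbb A$-valued control bounded by $C(1+X'^*)$. By Itô's formula, $s\mapsto\mathbb E\Psi_{\theta'}(X'_s)$ is Lipschitz. Hence every score $f^j_{\theta'}(s,X'_s,\mu'_s)$ is a transversal Itô process, with $\gamma=\sigma^\top\partial_xf^j_{\theta'}$.

We use three standard facts.

**(F1)** The local times $L^z(Z)$, taken right-continuous in $z$, satisfy Tanaka's formula and the occupation formula [24, Chapter VI]:
$$
(Z_s-z)^+=(Z_t-z)^++\int_t^s1\{Z>z\}\,dZ+\tfrac12L^z_s,\qquad \int_t^sh(Z)\,d\langle Z\rangle=\int h(z)L^z_s\,dz.
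$$
We write $L=L^0$. For transversal $Z$, $0<\varepsilon\le\kappa$ and a stopping time $\tau$, the Burkholder–Davis–Gundy (BDG) inequality then gives
$$
\Big\|\frac1\varepsilon\int_t^\tau1\{|Z|\le\varepsilon\}\,ds\Big\|_p\le C_p\Big\|\int_t^\tau|\mathsf b|\,ds+\Big(\int_t^\tau|\gamma|^2ds\Big)^{1/2}\Big\|_p. \tag{6.1}
$$

**(F2)** Let $W^k$ and $W$ be Brownian motions, each in its own filtration, with adapted integrands $G^k$ and $G$. Suppose that $W^k\to W$ uniformly and $G^k\to G$ in $L^2(0,T)$, both in probability. Then $\int G^kdW^k\to\int G\,dW$ uniformly in probability. To see this, replace each integrand, on each cell of a fine grid, by its mean over the preceding cell. The integrals become finite sums, and Lenglart's inequality [18] controls the errors.

**(F3)** Say that $h^k\to h$ *continuously at $s$* if $h^k(s_k)\to h(s)$ whenever $s_k\to s$. Let $\nu^k\to\nu$ weakly as finite measures on $[0,T]$, with $\nu$ atomless. Suppose that the $h^k$ are uniformly bounded and converge continuously at $\nu$-almost every point. Then $\int_0^\cdot h^kd\nu^k\to\int_0^\cdot h\,d\nu$ uniformly. Pointwise convergence is the extended continuous mapping theorem. Uniformity follows from the uniform convergence of the distribution functions of $\nu^k$.

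**Lemma 6.1.**

*(a) If $Z$ is transversal, then $\mathbb P(Z_s=0)=0$ for every $s>t$.*

*(b) Let $Z^1,Z^2$ be Itô processes such that $|c_1\gamma^1+c_2\gamma^2|\ge\kappa|c|$ for all $c\in\mathbb R^2$ whenever $|Z^1|,|Z^2|\le\kappa$. Then $\int1\{Z^2=0\}\,dL(Z^1)=0$.*

*Proof.* (a) Suppose first that $|\mathsf b|\le K$ and $K^{-1}\le|\gamma|\le K$. For $u<s$, put $h=s-u$ and $M=Z_u+\int_u^s\gamma\cdot dW$. Then
$$
\mathbb E[M^2\mid\mathcal F_u]\ge Z_u^2+h/K^2,\qquad \mathbb E[M^4\mid\mathcal F_u]\le C_K(Z_u^2+h)^2 .
$$
The Paley–Zygmund inequality gives $\mathbb P(M^2\ge h/(2K^2)\mid\mathcal F_u)\ge c_K>0$. Since $|Z_s-M|\le Kh$, we obtain $\mathbb P(Z_s=0\mid\mathcal F_u)\le1-c_K$ for small $h$. Letting $u\uparrow s$, martingale convergence gives $1\{Z_s=0\}\le1-c_K$ almost surely.

In general, on $\{Z_s=0\}$ these bounds hold throughout $[s-1/K,s]$ for some integer $K$. For each $K$, restart $Z$ at time $s-1/K$, and replace $(\mathsf b,\gamma)$ by zero and a fixed unit vector whenever the bounds fail. The modified process coincides with $Z$ on the event that they never fail, and the first case applies to it.

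(b) Let $Z=(Z^1,Z^2)$ and $\phi(z)=(\varepsilon^2+|z|^2)^{1/2}$. This function is convex and 1-Lipschitz, and its Laplacian is at least $1/\phi$. By Itô's formula and localization,
$$
\mathbb E\int_t^\tau1\{|Z|\le\kappa\}\,\phi(Z)^{-1}ds
$$
is bounded uniformly in $\varepsilon$. Hence $\int_t^T|Z_s|^{-1}ds<\infty$ almost surely.

Put $Y=|Z^1|+|Z^2|$. The set $\{Y=0\}$ is Lebesgue-null. With a finite random constant $C$,
$$
L_T(Y)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int1\{Y<\varepsilon\}\,d\langle Y\rangle\le C\lim_{\varepsilon\downarrow0}\int1\{Y<\varepsilon\}\,|Z|^{-1}ds=0 .
$$
Tanaka's formula, applied to $Y\ge0$ and to each $|Z^i|$, now gives
$$
0=\tfrac12L_T(Y)=\int1\{Y=0\}\,dY=\int1\{Y=0\}\,\big(dL(Z^1)+dL(Z^2)\big).
$$
As $dL(Z^1)$ is carried by $\{Z^1=0\}$, the claim follows. ∎

**Lemma 6.2.** *Let $Z^k$ and $Z$ be Itô processes driven by $W^k$ and $W$. Suppose that, in probability, $(Z^k,W^k)\to(Z,W)$ uniformly and $\int(|\mathsf b^k-\mathsf b|+|\gamma^k-\gamma|^2)\,ds\to0$. Suppose also that $\int1\{Z=0\}(|\mathsf b|+|\gamma|^2)\,ds=0$. Then, for any positive $\varepsilon_k\to0$, the processes*
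$$
L(Z^k)\qquad\text{and}\qquad\frac1{\varepsilon_k}\int^\cdot1\{0<\pm Z^k\le\varepsilon_k\}\,d\langle Z^k\rangle
$$
*converge to $L(Z)$ uniformly in probability.*

*Proof.* By (F1), each of these processes equals
$$
2\Big(\phi_k(Z^k)-\phi_k(Z^k_t)-\int_t^\cdot\phi_k'(Z^k)\,dZ^k\Big).
$$
For the first, $\phi_k(z)=z^+$. For the others, $\phi_k$ vanishes near $-\infty$ and $\phi_k''=\varepsilon_k^{-1}1\{0<\pm z\le\varepsilon_k\}$. In all cases $\phi_k\to z^+$ uniformly and $0\le\phi'_k\le1$. Moreover, $\phi_k'(Z^k_s)\to1\{Z_s>0\}$ in probability on $\{Z_s\ne0\}$. By (F2) and Tanaka's formula, the limit is $L(Z)$. ∎

The next lemma gives stability in the parameter. It includes a delay, which we use later to construct solutions.

**Lemma 6.3.** *Suppose Assumption 2.1(1)–(3) holds. Let $\theta_k\to\theta$ and $0\le h_k\to0$. Let $(X^k,W^k)$ be square-integrable weak solutions of (2.3) from $(t,\mu)$ with parameter $\theta_k$, except that the mode used at time $s$ is the one observed at time $(s-h_k)\vee t$.*

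*Along a subsequence, these solutions can be realized on one probability space so that $(X^k,W^k)\to(X,W)$ uniformly almost surely and $\|(X^k-X)^*_T\|_2\to0$. The limit is a weak solution of (2.3) with parameter $\theta$.*

*Proof.* Linear growth and the BDG and Gronwall inequalities bound $\|X^{k*}_T\|_2$ uniformly in $k$. They then give, for $p\ge2$,
$$
\mathbb E[(X^{k*}_T)^p\mid\mathcal F_t]\le C_p(1+|X^k_t|)^p,\qquad \mathbb E[|X^k_s-X^k_u|^4\mid\mathcal F_t]\le C(1+|X^k_t|)^4|s-u|^2. \tag{6.2}
$$
Thus the laws are tight and the variables $(X^{k*}_T)^2$ are uniformly integrable. Skorokhod's representation gives the stated convergence. The limit $W$ is a Brownian motion in the filtration of $(X,W)$, because independence of its increments from the past passes to the limit.

The scores $Z^{k,j}$ converge uniformly to $Z^j=f^j_\theta(\cdot,X,\mathbb P_X)$. Applying (6.1) up to the exit time from a ball gives
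$$
\mathbb E\Big[1\{X^{k*}_T<R\}\int_t^T1\{|Z^{k,j}|<\varepsilon\}\,ds\Big]\le C_R\,\varepsilon .
$$
By Fatou's lemma, $Z^j\ne0$ almost everywhere for $ds\otimes d\mathbb P$. Therefore the modes and the actions converge almost everywhere, and $\Gamma^k_s\to\Gamma_s$ for almost every $s$. We pass to the limit in the equation using (F2). ∎

The last technical result concerns linear equations driven by a local time. Let $\mathsf A$ be continuous, adapted and increasing, and zero on $[0,t]$. Suppose that $d\mathsf A\ge ds$ on $[t,T]$ and
$$
\mathbb E[\mathsf A_s-\mathsf A_u\mid\mathcal F_u]\le C\sqrt{s-u},\qquad u\le s. \tag{6.3}
$$
Let
$$
\mathcal KY=\int_t^\cdot c^0Y\,d\mathsf A+\sum_l\int_t^\cdot c^lY\,dW^l,
$$
with predictable matrices bounded by $C$. Let $\mathcal M$ be a linear map from $\mathcal S^2$ to continuous adapted processes of finite variation, such that $|d(\mathcal MY)|\le C\,\mathbb E[|Y|\,d\mathsf A]$ as measures. Both $\mathcal KY$ and $\mathcal MY$ vanish on $[0,t]$.

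**Lemma 6.4.** *Let $p\ge2$ and $R\in\mathcal S^{2p}$.*

*(a) Suppose that $Y=R+\mathcal KY+K$. Here $K$ is continuous and adapted, $|dK|\le d\mathsf m$ for a deterministic increasing $\mathsf m$, and both vanish on $[0,t]$. Then $\|Y^*_s\|_p\le C_p(\|R^*_s\|_{2p}+\mathsf m_s)$.*

*(b) The equation $Y=R+(\mathcal K+\mathcal M)Y$ has a unique solution in $\mathcal S^2$, and $\|Y^*_T\|_p\le C_p\|R^*_T\|_{2p}$.*

*If $R$ is an $\mathcal F_t$-measurable initial value, then $R\in L^p$ suffices, and $\|R\|_p$ replaces $\|R^*\|_{2p}$. The constants depend only on $p$, $C$, $T$ and the dimensions.*

*Proof.* (a) Iterating (6.3), as in Khasminskii's lemma, gives
$$
\mathbb E[(\mathsf A_s-\mathsf A_u)^l\mid\mathcal F_u]\le l!\,(C\sqrt{s-u})^l .
$$
Splitting $[t,T]$ into short intervals shows that every exponential moment of $\mathsf A_T$, conditional on $\mathcal F_t$, is bounded by a constant.

Fix $s$ and $\varepsilon>0$. On $[t,s]$, put $M=R^*+\mathsf m_s+\varepsilon$ and $G=(|Y-R|^2+M^2)^{1/2}$. Then $|Y|\le2G$ and $G_t=M_t$. Itô's formula gives
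$$
d\log G\le C'\,d\mathsf A+\frac{d\mathsf m}{\mathsf m_s+\varepsilon}+d\log M+d\mathsf N,
$$
where $\mathsf N$ is a martingale with $\mathsf N_t=0$ and $d\langle\mathsf N\rangle_u\le C'du$. Hence
$$
Y^*_s\le2M_s\exp(1+C'\mathsf A_s+\mathsf N^*_s).
$$
The exponential has bounded conditional moments of all orders. We conclude by Hölder's inequality, or by conditioning on $\mathcal F_t$ when $R$ is an initial value.

(b) For a solution $Y$, put $\mathsf m_s=C\,\mathbb E\int_t^s|Y|\,d\mathsf A<\infty$. On a grid $(s_i)$ of mesh $h$, part (a) gives
$$
\mathsf m_{s_i}-\mathsf m_{s_{i-1}}\le C'\sqrt h\,\|Y^*_{s_i}\|_2\le C''\sqrt h\,\big(\|R^*_T\|_4+\mathsf m_{s_i}\big).
$$
Choose $h$ with $C''\sqrt h\le\frac12$. Induction on $i$ bounds $\mathsf m_T$ by a multiple of $\|R_T^*\|_4$. Part (a) then yields the estimate and uniqueness.

For existence, solve successively the ordinary linear equations $Y^{l+1}=R+\mathcal KY^{l+1}+\mathcal MY^l$, starting from $Y^0=0$. The functions $\mathsf m^l$ associated with $Y^{l+1}-Y^l$ satisfy
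$$
\mathsf m^{l+1}_{s_i}\le\tfrac12\sum_{i'\le i}\mathsf m^l_{s_{i'}} .
$$
This triangular system has spectral radius $\frac12$, so the iterates converge by (a). The same argument applies when $R$ is an initial value. ∎

### 6.2 Proofs of Proposition 2.1, Theorems 2.2 and 3.1, and Corollary 4.1

*Proof of Proposition 2.1 and Corollary 4.1.* By Lemma 6.1(a), for each $s>0$ the mode is almost surely constant near $s$. Hence $\Gamma_s$ and $\Pi_s$ are continuous on $(0,T]$. By Lemma 6.1(b), no other score vanishes at $dL(Z^j)$-almost every time. So $\gamma^{j,\pm}$ and $[H]^{j,\pm}$ are continuous at $dL(Z^j)$-almost every time.

On $\{0<\pm Z^j\le\varepsilon\}$ with $\varepsilon\le\kappa$, we have $ds=(|\gamma^{j,\pm}|\vee\kappa)^{-2}d\langle Z^j\rangle$. Apply Lemma 6.2 with $Z^k=Z^j$, and then (F3) along almost surely convergent subsequences. This proves the proposition. It also shows that the time integrals in (4.1), divided by $\varepsilon$, converge in probability. They are bounded in $L^2$ by (6.1) and (6.2), which proves the corollary. ∎

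*Proof of Theorem 2.2.* The function $\mathcal D$ is positively homogeneous, and it is Lipschitz by (6.1) and (6.2). It therefore suffices to take $\theta_k=\theta+\varepsilon_k\eta_k$ with $\varepsilon_k\downarrow0$ and $\eta_k\to\eta$, and to show that $\mathcal I(\theta_k)/\varepsilon_k\to\mathcal D(\eta)$ along a subsequence. Realize the solutions $X^k$ as in Lemma 6.3, with $h_k=0$. By uniqueness in law, we may identify their limit with $X$.

*Step 1: decomposition.* Let $\iota^k_s$ and $\check\iota^k_s$ be the modes of $\theta_k$ and $\theta$, both evaluated at $(s,X^k_s,\mu^k_s)$. Let $\Pi^k_s=\Pi^{\theta_k}[s,\mu^k_s]$ and $\check\Pi^k_s=\Pi^\theta[s,\mu^k_s]$.

If $s_k\to s>0$, then Lemma 6.1(a) shows that, almost surely, both modes at $s_k$ equal $\iota_s$ for large $k$. Hence
$$
\Pi^k\to\Pi,\qquad\check\Pi^k\to\Pi,\qquad\Gamma^k\to\Gamma\qquad\text{continuously at every }s>0. \tag{6.4}
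$$
Put
$$
H^k_s(a)=\int_0^1H\big(s,X^k_s,a,\check\iota^k_s,(1-\lambda)\check\Pi^k_s+\lambda\Pi^k_s\big)\,d\lambda .
$$
With all branches evaluated at $(s,X^k_s,\mu^k_s)$, identity (2.5) gives
$$
\begin{aligned}
\mathcal I(\theta_k)={}&\mathbb E\int_0^Te^{-\beta s}\big(H^k_s(\varphi^{\iota^k_s}_{\theta_k})-H^k_s(\varphi^{\iota^k_s}_{\theta})\big)\,ds\\
&+\mathbb E\int_0^Te^{-\beta s}\big(H^k_s(\varphi^{\iota^k_s}_{\theta})-H^k_s(\varphi^{\check\iota^k_s}_{\theta})\big)\,ds .
\end{aligned} \tag{6.5}
$$
After division by $\varepsilon_k$, the first integrand converges almost everywhere to the integrand of $\mathcal B\cdot\eta$. It is bounded by $C(1+X^{k*}_T)^2$, which is uniformly integrable. So the first term contributes $\mathcal B\cdot\eta$.

In the second term, change the branch index one coordinate at a time. The difference becomes
$$
\sum_j(\iota^{k,j}_s-\check\iota^{k,j}_s)\,h^{k,j}_s .
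$$
Here $h^{k,j}_s$ is the increment of $\iota\mapsto H^k_s(\varphi^\iota_\theta)$ as $\iota^j$ goes from $0$ to $1$. The earlier coordinates are taken from $\iota^k_s$ and the later ones from $\check\iota^k_s$.

*Step 2: the strips.* Fix $j$, and set
$$
Z^k_s=f^j_{\theta_k}(s,X^k_s,\mu^k_s),\qquad w^k_s=\varepsilon_k^{-1}(f^j_{\theta_k}-f^j_\theta)(s,X^k_s,\mu^k_s).
$$
Almost surely, $w^k\to w=v^j\cdot\eta$ uniformly. The difference $\iota^{k,j}-\check\iota^{k,j}$ equals $\pm1$ on $S^{k,\pm}$ and vanishes elsewhere, where
$$
S^{k,+}=\{0<Z^k\le\varepsilon_kw^k\},\qquad S^{k,-}=\{\varepsilon_kw^k<Z^k\le0\}.
$$
The Itô coefficients of $Z^k$ converge almost everywhere to those of $Z^j$, and they are pathwise bounded uniformly in $k$. Apply Lemma 6.2 with the widths $c\,\varepsilon_k$ for all positive rational $c$. Extract a subsequence along which all these limits hold almost surely. Then, almost surely,
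$$
\nu^{k,\pm}:=\varepsilon_k^{-1}1_{S^{k,\pm}}\,d\langle Z^k\rangle\longrightarrow w^\pm\,dL(Z^j)\quad\text{weakly}. \tag{6.6}
$$
Indeed, on each interval of a fine partition, and for large $k$, the strip lies between two strips of constant rational width. The two resulting limits become equal as the partition is refined, because $w$ is continuous.

*Step 3: the integrands.* On $S^{k,+}$, the active mode has $j$th entry $1$, and the mode recorded in $H^k$ has $j$th entry $0$. Force these two entries at all times. Denote the resulting volatility of $Z^k$ by $\gamma^{k,+}$, and the resulting version of $h^{k,j}$ by $h^{k,-}$. For large $k$, transversality gives
$$
\frac1{\varepsilon_k}\int_{S^{k,+}}e^{-\beta s}h^{k,j}_s\,ds=\int_0^Te^{-\beta s}\frac{h^{k,-}_s}{(|\gamma^{k,+}_s|\vee\kappa)^2}\,\nu^{k,+}(ds).
$$
By (6.4), $h^{k,-}\to[H]^{j,-}$ and $\gamma^{k,+}\to\gamma^{j,+}$ continuously at every $s>0$ at which the other scores are nonzero. By Lemma 6.1(b), this covers $dL(Z^j)$-almost every $s$. So (6.6) and (F3) give the almost sure limit
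$$
\int_0^Te^{-\beta s}\,w_s^+\,[H]^{j,-}_s\,d\Lambda^{j,+}_s .
$$
On $S^{k,-}$ the two entries are reversed. The corresponding limit is $\int_0^Te^{-\beta s}w^-_s[H]^{j,+}_s\,d\Lambda^{j,-}_s$, and it enters (6.5) with a minus sign.

*Step 4: uniform integrability.* Since $\mu_0$ has all moments, (6.2) bounds the suprema of $w^k$, $h^{k,j}$ and the Itô coefficients of $Z^k$ in every $L^p$. Put
$$
O^k(\varepsilon)=\frac1\varepsilon\int_0^T1\{|Z^k|\le\varepsilon\}\,ds .
$$
By (6.1), and trivially when $\varepsilon>\kappa$, this is bounded in every $L^p$ uniformly in $k$ and $\varepsilon$. Finally,
$$
\frac1{\varepsilon_k}\,\mathrm{Leb}\big(S^{k,+}\cup S^{k,-}\big)\le\sum_{l\ge1}l\,1\{w^{k*}_T\ge l-1\}\,O^k(l\varepsilon_k).
$$
By the Hölder and Markov inequalities, the right-hand side is bounded in every $L^p$. We may therefore take expectations in Step 3, which proves (2.6). ∎

*Proof of Theorem 3.1.* Taking expectations in (3.3) gives
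$$
e^{-\beta s}\hat V(s,\mu'_s)-e^{-\beta t}\hat V(t,\mu)+\mathbb E\int_t^se^{-\beta u}r(u,X'_u,\alpha'_u,\Gamma'_u)\,du=\int_t^se^{-\beta u}\hat q(u,\mu'_u,\theta')\,du. \tag{6.7}
$$
With $\theta'=\theta$ and $s=T$, condition (i) yields $\hat V=V^\theta$. By (i) and (3.1),
$$
\hat q(t,\mu,\theta')=Q\big(t,\Pi^{\theta'}[t,\mu]\big)-Q\big(t,\Pi^\theta[t,\mu]\big).
$$
If $\mu$ does not charge the zero sets in (a), the modes of $\theta$ and $\theta'$ along $X'$ are almost surely constant near time $t$. Then $u\mapsto\hat q(u,\mu'_u,\theta')$ is continuous at $t$. Differentiating (6.7) at $s=t$ proves (a).

With $(t,\mu,s)=(0,\mu_0,T)$, identity (6.7) reads $J(\theta')-J(\theta)=\mathcal I(\theta')$. So (b) follows from Theorem 2.2.

If $J$ is differentiable at $\theta$, then $\nabla J(\theta)\cdot\eta=\frac12(\mathcal D(\eta)-\mathcal D(-\eta))$, which is (3.4). By (b),
$$
\limsup_{\eta\to0}\frac{|J(\theta+\eta)-J(\theta)|}{|\eta|}<\infty .
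$$
Stepanov's theorem [11, Theorem 3.1.9] states that a function is differentiable at almost every point with this property. Under the balance condition, $\mathcal D$ is linear, so $J$ is differentiable by (b). This proves (c). Part (d) follows from (c) and Proposition 2.1. ∎

### 6.3 Proof of Theorem 3.2

We absorb the discount factor into $r$ and $g$, and take $\beta=0$. Steps 1–5 apply to each fixed parameter in $\mathcal O$, which we omit from the notation. We take $\mathcal F_0$ to be atomless.

*Step 1: removing the law from the policy.* Enlarge the state to $(x,\bar x,y)$, consisting of a population particle, a tagged particle and a feature vector. Use the $2N$ scores $F^j(t,x,y)$ and $F^j(t,\bar x,y)$, with modes $\iota$ and $\bar\iota$. For a joint law $\rho$ of the state and the modes, let $\Gamma[t,\rho]$ be the law of $(x,\Phi^\iota(t,x,y))$ under $\rho$.

The two particles follow (1.1) with independent Brownian motions. They use the actions $\Phi^\iota(t,x,y)$ and $\Phi^{\bar\iota}(t,\bar x,y)$, and both see the law $\Gamma[t,\rho]$. The component $y$ has no noise, and its drift is
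$$
\big\langle\rho,\ \partial_x\Psi\,b+\tfrac12\sigma\sigma^\top:\partial_x^2\Psi\big\rangle,
$$
evaluated on the population particle. Rewards are collected by the tagged particle, with the measure arguments taken from the population.

If $y_t=\mathbb E\Psi(X_t)$, then Itô's formula gives $y_s=\mathbb E\Psi(X_s)$ for all $s$. So the system without $\bar x$ is equivalent to (2.3). The value $\mathbf V$ of the full system satisfies
$$
V_D(t,x,\mu)=\mathbf V\big(t,\ \mu\otimes\delta_x\otimes\delta_{\langle\mu,\Psi\rangle}\big). \tag{6.8}
$$

After renaming the variables, both systems have the form
$$
\begin{gathered}
dX_s=B(s,U_s,\rho_s)\,ds+\Sigma(s,X_s)\,dW_s,\\
U_s=(X_s,\iota_s),\qquad\iota^j_s=1\{f^j(s,X_s)>0\},\qquad\rho_s=\mathbb P_{U_s},
\end{gathered} \tag{6.9}
$$
and the value has the form $\mathbf V(t,\mu)=\int_t^T\mathbf r(s,\rho_s)\,ds+\mathbf g(\mathbb P_{X_T})$.

By Assumption 3.2, the functions $B$, $\partial_xB$, $\Sigma$, $\partial_x\Sigma$ and the derivatives of $f^j$ of orders one and two are bounded and continuous. The gradient of $\delta B(\cdots)(\tilde x,\tilde\iota)$ in $\tilde x$ and its increments in $\tilde\iota$ are bounded and continuous. The same quantities for $\delta\mathbf r$ and $\delta\mathbf g$ are continuous with linear growth. Transversality is inherited, since scores of different particles have orthogonal volatilities.

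*Step 2: an exact linear equation for differences.* Let $X$ and $X'$ have bounded drifts and volatilities $\Sigma(s,X_s)$ and $\Sigma(s,X'_s)$, with the same $W$ and the same starting time $t$. Write $\Delta$ for primed minus unprimed quantities. For $\lambda\in[0,1]$, let $Z^{j,\lambda}=Z^j+\lambda\Delta Z^j$, and let $\gamma^{j,\lambda}$ be its volatility.

The functions $f^j$ and $\Sigma^\top\partial_xf^j$ are Lipschitz in $x$. So there is $r_0>0$ such that
$$
|\Delta X_s|\le r_0\ \text{ and }\ |Z^{j,\lambda}_s|\le\kappa/2\quad\Longrightarrow\quad|\gamma^{j,\lambda}_s|\ge\kappa/2. \tag{6.10}
$$
Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,r_0/2]$ and to $0$ on $[r_0,\infty)$. Put $\chi_s=\chi(|\Delta X_s|)$. Following Le Gall's interpolation [16], define
$$
\mathsf A^0_s=s-t,\qquad \mathsf A^j_s=\int_0^1\!\!\int_t^s\frac{\chi_u}{(|\gamma^{j,\lambda}_u|\vee\frac\kappa2)^2}\,dL_u(Z^{j,\lambda})\,d\lambda\quad(j\ge1).
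$$
The coefficients of $Z^{j,\lambda}$ are bounded. So Tanaka's formula shows that $\mathsf A=\sum_{j\ge0}\mathsf A^j$ satisfies (6.3). We claim that
$$
\chi_s\,\Delta\iota^j_s\,ds=\Delta Z^j_s\,d\mathsf A^j_s. \tag{6.11}
$$
To prove this, let $\psi_\varepsilon(z)=\min(z^+/\varepsilon,1)$ with $\varepsilon\le\kappa/2$. By (6.10),
$$
\chi_s\,\Delta\psi_\varepsilon(Z^j_s)\,ds=\Delta Z^j_s\int_0^1\frac{\chi_s}{(|\gamma_s^{j,\lambda}|\vee\frac\kappa2)^2}\,\frac{1\{0<Z^{j,\lambda}_s\le\varepsilon\}}\varepsilon\,d\langle Z^{j,\lambda}\rangle_s\,d\lambda .
$$
Let $\varepsilon\downarrow0$. The left-hand side converges by bounded convergence. On the right, for each $\lambda$, the occupation measures converge weakly to $dL(Z^{j,\lambda})$. Their masses are bounded in every $L^p$, and the remaining factor is bounded and continuous. This proves (6.11).

Consequently, for any $h(x,\iota)$ that is $C^1$ in $x$,
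$$
\big(h(U'_s)-h(U_s)\big)\,ds=\sum_{j\ge0}(D^j_sh)\,\Delta X_s\,d\mathsf A^j_s, \tag{6.12}
$$
where, with $X^\lambda=X+\lambda\Delta X$,
$$
\begin{aligned}
D^0_sh&=\int_0^1\partial_xh(X^\lambda_s,\iota'_s)\,d\lambda+(1-\chi_s)\big(h(X_s,\iota'_s)-h(X_s,\iota_s)\big)\frac{\Delta X_s^\top}{|\Delta X_s|^2},\\
D^j_sh&=[h]^j_s\int_0^1\partial_xf^j(s,X^\lambda_s)\,d\lambda\qquad(j\ge1).
\end{aligned}
$$
Gradients are written as rows here. The second term of $D^0_sh$ is zero when $|\Delta X_s|\le r_0/2$. The factor $[h]^j_s$ is the increment of $h(X_s,\cdot)$ in coordinate $j$, with earlier coordinates from $\iota'_s$ and later ones from $\iota_s$. Since (6.11) is a pathwise identity of measures, $h$ may also depend on time and on further randomness.

Now let $X$ and $X'$ solve (6.9) from $\xi$ and $\xi'$. Let a bar denote the average over the segment between their laws. For $\partial_x\Sigma$ and $\partial_x\delta\mathbf g$, we also average over the segment between $X$ and $X'$. Define
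$$
\begin{aligned}
(\mathcal KY)_s&=\sum_{j\ge0}\int_t^sD^j_u[B(u,\cdot,\rho'_u)]\,Y_u\,d\mathsf A^j_u+\int_t^s\big(\overline{\partial_x\Sigma}_u\,Y_u\big)\,dW_u,\\
(\mathcal MY)_s&=\sum_{j\ge0}\tilde{\mathbb E}\int_t^s\tilde D^j_u\big[\overline{\delta B}(u,U_u)(\cdot)\big]\,\tilde Y_u\,d\tilde{\mathsf A}^j_u,\\
\mathcal RY&=\sum_{j\ge0}\mathbb E\int_t^TD^j_u\big[\overline{\delta\mathbf r}(u)(\cdot)\big]\,Y_u\,d\mathsf A^j_u+\mathbb E\big[\overline{\partial_x\delta\mathbf g}\;Y_T\big].
\end{aligned}
$$
The operators $\mathcal K$ and $\mathcal M$ satisfy the hypotheses of Lemma 6.4, with constants independent of the pair. By (6.12),
$$
\Delta X=\Delta\xi+(\mathcal K+\mathcal M)\Delta X,\qquad\Delta\mathbf V=\mathcal R\Delta X. \tag{6.13}
$$
We use the second identity only for bounded $\Delta\xi$.

*Step 3: well-posedness.* By (6.13) and Lemma 6.4(b),
$$
\|(\Delta X)^*_T\|_2\le C\|\Delta\xi\|_2. \tag{6.14}
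$$
When the flow $\rho$ in (6.9) is frozen, the same argument with $\mathcal M=0$ gives pathwise uniqueness.

If the mode is delayed by $h>0$, it is known in advance on each interval of length $h$. The equation is then Lipschitz, and Picard iteration solves it. System (6.9) is an instance of (2.3) with the mode as the action, so Lemma 6.3 yields a weak solution. The proof of that lemma applies unchanged to a frozen flow.

We use the Yamada–Watanabe theorem in the form of [15, Theorem 21.14]. It states that weak existence and pathwise uniqueness from every deterministic point give a measurable solution map, valid for every initial law. Every weak solution of (6.9) solves the equation frozen at its own flow, and is therefore strong. Any two weak solutions can then be placed on one space, where they agree by (6.14). This proves (a).

Write $X^v$ for the solution from the point $v$ in the frozen flow of $X$. By (6.12) and (6.14), replacing $\rho$ by $\rho'$ changes the drift by at most a deterministic measure of mass $C\|\Delta\xi\|_2$. Lemma 6.4(a) gives
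$$
\|(X'^{\,v'}-X^v)^*_T\|_p\le C_p\big(|v'-v|+\|\Delta\xi\|_2\big).
$$
Extend all processes as constants before their starting time. Restarting two solutions at the later of their starting times shows that $X$ and $X^v$ are continuous in $(t,\xi,v)$, with values in $\mathcal S^2$. By Lemma 6.1(a) and dominated convergence, $\mathbf V$ is continuous.

*Step 4: convergence of the operators.* Let $t_k\to t$, and let $\xi_k$ and $\xi'_k$ converge to $\xi$ in $L^2(\mathcal F_0)$. Let $\mathcal K^k,\mathcal M^k,\mathcal R^k$ belong to the corresponding pairs of solutions. From now on, $\mathcal K,\mathcal M,\mathcal R$ belong to the pair $(X,X)$, for which $\mathsf A^j=\Lambda^j$ when $j\ge1$. We claim that, if $Y^k\to Y$ in every $\mathcal S^p$, then
$$
\mathcal K^kY^k\to\mathcal KY\ \text{ and }\ \mathcal M^kY^k\to\mathcal MY\ \text{ in every }\mathcal S^p,\qquad\mathcal R^kY^k\to\mathcal RY. \tag{6.15}
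$$
We may argue along subsequences. By Step 3, both solutions converge uniformly to $X$ almost surely. As in (6.4), their flows converge to $\rho$ continuously on $(t,T]$. Lemma 6.2, applied for each $\lambda$ and followed by dominated convergence in $\lambda$, gives $\mathsf A^{k,j}\to\mathsf A^j$ uniformly in probability.

By Lemma 6.1, the coefficients $D^j$ in $\mathcal K^k$ and $\mathcal R^k$ converge continuously at $d\mathsf A^j$-almost every time. For $\mathcal M^k$ we also need all scores of $X$ to be nonzero at $d\tilde{\mathsf A}^j$-almost every time. This follows from independence, Lemma 6.1(a) and Fubini's theorem.

Now (F2) and (F3) give convergence in probability, on the product space in the case of $\mathcal M^k$. The coefficients of $\mathcal K^k$ and $\mathcal M^k$ are bounded, and those of $\mathcal R^k$ have suprema bounded in $L^2$. All moments of $\mathsf A^k_T$ are bounded. Uniform integrability then gives (6.15).

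Let $\mathcal K^v,\mathcal M^v,\mathcal R^v$ be the operators obtained by building $D^j$, $\mathsf A^j$ and the derivatives of $\Sigma$ and $\delta\mathbf g$ from $(X^v,X^v)$. The flow remains $\rho$, and the argument $U_u$ in $\mathcal M^v$ remains that of $X$. The same proof gives (6.15) for these operators when, in addition, $v_k\to v$.

Finally, suppose that $Y^k=R^k+(\mathcal K^k+\mathcal M^k)Y^k$ and $Y=R+(\mathcal K+\mathcal M)Y$, with $R^k\to R$ in every $\mathcal S^p$. Then $Y^k-Y$ solves the $k$th equation with the forcing
$$
R^k-R+(\mathcal K^k+\mathcal M^k-\mathcal K-\mathcal M)Y .
$$
By (6.15) and Lemma 6.4, $Y^k\to Y$ in every $\mathcal S^p$. The same holds for the equations driven by $\mathcal K^v$ alone.

*Step 5: differentiability of the value.* Let $\eta$ be bounded and $\mathcal F_0$-measurable, and take $\xi'=\xi+\varepsilon\eta$. By (6.13) and Step 4,
$$
\frac d{d\varepsilon}\mathbf V(t,\mathbb P_{\xi+\varepsilon\eta})\Big|_{\varepsilon=0}=\mathcal RY,\qquad Y=\eta+(\mathcal K+\mathcal M)Y .
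$$
Define matrix-valued processes, column by column, by
$$
\mathcal J=\mathrm{Id}+\mathcal K\mathcal J,\qquad\mathcal J^v=\mathrm{Id}+\mathcal K^v\mathcal J^v,\qquad Y^v=\mathcal M^v\mathcal J^v+(\mathcal K+\mathcal M)Y^v .
$$
Given $\mathcal F_0$, the processes $(X,(\Lambda^j)_j,\mathcal J)$ have the law of their counterparts for $X^v$, evaluated at $v=\xi$. Hence, with $\pi=\mathbb P_{(\xi,\eta)}$,
$$
\mathcal M(\mathcal J\eta)=\int(\mathcal M^v\mathcal J^v)\,w\,\pi(dv,dw),\qquad\mathcal R(\mathcal J\eta)=\int(\mathcal R^v\mathcal J^v)\,w\,\pi(dv,dw).
$$
The process $Y-\mathcal J\eta$ solves the linear equation with forcing $\mathcal M(\mathcal J\eta)$. By linearity and uniqueness, it equals $\int Y^vw\,\pi(dv,dw)$. Therefore
$$
\mathcal RY=\mathbb E\big[\mathbf p(t,\mathbb P_\xi,\xi)\cdot\eta\big],\qquad\mathbf p(t,\mu,v)^\top=\mathcal R^v\mathcal J^v+\mathcal RY^v .
$$
By Step 4, $\mathbf p$ is jointly continuous. By Lemma 6.4, it has linear growth. Integrating along a segment gives
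$$
\mathbf V(t,\mathbb P_{\xi+\eta})-\mathbf V(t,\mathbb P_\xi)=\int_0^1\mathbb E\big[\mathbf p(t,\mathbb P_{\xi+\lambda\eta},\xi+\lambda\eta)\cdot\eta\big]\,d\lambda .
$$
This extends to all $\eta\in L^2$ by truncation. So $\mathbf V$ is continuously L-differentiable with derivative $\mathbf p$.

Return to the original variables. Let $\mathbf p_1(v),\mathbf p_2(v),\mathbf p_3(v)$ be the three blocks of $\mathbf p$, evaluated at the measure in (6.8) and at the point $(v,x,\langle\mu,\Psi\rangle)$. The chain rule gives
$$
\partial_xV_D=\langle\mu,\mathbf p_2\rangle,\qquad\partial_\mu V_D(v)=\mathbf p_1(v)+\partial_x\Psi(v)^\top\langle\mu,\mathbf p_3\rangle .
$$
This proves (b).

*Step 6: the martingale property.* Let $X'$ solve (1.1) under a bounded, progressively measurable, $\mathbb A$-valued control. Write $b'_u$ and $r'_u$ for its drift and running reward. Write $b^\theta_u$ and $r^\theta_u$ for the closed-loop drift and reward of $\varphi_\theta$, evaluated at $(u,X'_u,\mu'_u)$.

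Fix $s_0<s_1$ and a uniform grid $(u_i)$ of $[s_0,s_1]$ with mesh $h$. On $[u_i,u_{i+1}]$, let $\bar X^i$ solve (2.3) with parameter $\theta$ from $X'_{u_i}$, using the same $W$. Denote its law, drift and reward by $\bar\mu^i$, $\bar b$ and $\bar r$. The solution map and uniqueness from Step 3 give
$$
V_D(u_i,X'_{u_i},\mu'_{u_i})=\mathbb E\Big[V_D(u_{i+1},\bar X^i_{u_{i+1}},\bar\mu^i_{u_{i+1}})+\int_{u_i}^{u_{i+1}}\bar r_u\,du\ \Big|\ \mathcal F_{u_i}\Big]. \tag{6.16}
$$
The drifts are bounded and $\sigma$ is Lipschitz. So $X'-\bar X^i=O(h)$ in $L^2$ on this interval, and hence
$$
X'_{u_{i+1}}-\bar X^i_{u_{i+1}}=\int_{u_i}^{u_{i+1}}(b'_u-\bar b_u)\,du+O_{L^2}(h^{3/2}).
$$
By (b),
$$
\begin{aligned}
&V_D(u_{i+1},X'_{u_{i+1}},\mu'_{u_{i+1}})-V_D(u_{i+1},\bar X^i_{u_{i+1}},\bar\mu^i_{u_{i+1}})\\
&\qquad=\int_{u_i}^{u_{i+1}}\Big(p_i\cdot(b'_u-\bar b_u)+\tilde{\mathbb E}\big[P_i\cdot(\tilde b'_u-\tilde{\bar b}_u)\big]\Big)du+O_{L^1}(h^{3/2}).
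\end{aligned} \tag{6.17}
$$
Here $p_i$ and $P_i$ are the averages of $\partial_xV_D$ and $\partial_\mu V_D$ over the segment between the two endpoints. They are bounded in $L^2$.

Combine (6.16) with (6.17), sum over $i$, and let $h\to0$. The errors sum to $O(h^{1/2})$. For fixed $u$, the corresponding $\bar X^i_u$ converges to $X'_u$ in $L^2$. The processes $f^j_\theta(u,X'_u,\mu'_u)$ are transversal, so Lemma 6.1(a) shows that the modes converge in probability for $u>s_0$. Thus $\bar b_u\to b^\theta_u$ boundedly in probability, and $\bar r_u\to r^\theta_u$ in $L^1$. Using the continuity of the derivatives and (3.6), we obtain
$$
\begin{aligned}
&\mathbb E\big[V_D(s_1,X'_{s_1},\mu'_{s_1})\mid\mathcal F_{s_0}\big]-V_D(s_0,X'_{s_0},\mu'_{s_0})\\
&\quad=\mathbb E\Big[\int_{s_0}^{s_1}\Big(\partial_xV_D\cdot(b'_u-b^\theta_u)+\tilde{\mathbb E}\big[\partial_\mu V_D(\tilde X'_u)\cdot(\tilde b'_u-\tilde b^\theta_u)\big]-r^\theta_u\Big)du\ \Big|\ \mathcal F_{s_0}\Big]\\
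&\quad=\mathbb E\Big[\int_{s_0}^{s_1}\big(\hat q_D(u,X'_u,\alpha'_u,\Gamma'_u)-r'_u\big)\,du\ \Big|\ \mathcal F_{s_0}\Big].
\end{aligned}
$$
Hence (3.3) is a martingale. The controls generated by $\varphi_{\theta'}$ are bounded, so (ii) holds. Condition (i) holds by construction.

*Step 7: regularity of the critic.* By (b), the function $\bar q$ in (3.6) is continuous with quadratic growth. Since $V^\theta(t,\mu)=\langle\mu,V_D(t,\cdot,\mu)\rangle$, its L-derivative is
$$
p(x)=\partial_xV_D(t,x,\mu)+\int\partial_\mu V_D(t,\tilde x,\mu)(x)\,\mu(d\tilde x).
$$
By Fubini's theorem, $Q=\langle\Gamma,\,r+b\cdot p\rangle$. The function $p$ does not change when $\Gamma$ varies with a fixed state marginal. Differentiating along a segment of such measures gives (2.5), with $H$ as in (3.7). Assumption 3.2(2) supplies the required continuity and growth of $H$ and $\partial_aH$. This proves (c).

Finally, $H$ does not depend on the mode and $\sigma$ does not depend on the action. So (d) follows from Theorem 3.1(d). ∎
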